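\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumerate,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trans}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem*{rmq}{Remark}

\title{Existence of the Gibbs reference posterior in Universal Kriging with general correlation kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gibbs reference posterior on the correlation lengths of a Kriging model is the invariant distribution of a Markov kernel, so its existence requires proof. The published results concern Matérn kernels and generic design sets. We treat all tame scale mixtures of squared exponential kernels, a class that contains the Matérn, squared exponential, power exponential and rational quadratic families. For tensorized kernels, we prove uniform ergodicity for every $p$-dimensional trend, every coordinate-distinct design set with at least $p+2$ points, and all observations outside finitely many hyperplanes that do not depend on the kernel. The result extends to an unknown nugget and to many designs with tied coordinates. Cartesian grids with monomial trends are also covered. For anisotropic geometric kernels on generic designs, the tail of the kernel is decisive. The posterior exists in every dimension if and only if the kernel decays faster than every power, and convergence is then uniform if and only if the tail is Gaussian. Finally, we exhibit a design set on which no tensorized kernel in the class and no observation yield a Gibbs reference posterior.
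\end{abstract}

\section{Introduction}

Kriging represents an unknown function on $\R^r$ as the sum of a trend, taken from a $p$-dimensional space, and a stationary Gaussian process. When it is used to emulate a computer code, each input receives its own correlation length. The $n$ available runs rarely determine these lengths accurately, which makes an objective posterior distribution more attractive than a point estimate. \medskip

\citet{BDOS01} derived the reference prior for a single correlation length and proved that the posterior is proper for rough kernels. \citet{Mur21} completed their proof for smooth kernels. Priors that treat several lengths as one block were studied by \citet{Pau05} on Cartesian grids, and by \citet{GWB18}, who also allow a nugget. \citet{Mur19} proposed to use instead the reference posterior of each length given the others. These conditionals need not come from a joint distribution. They still define a Gibbs sampler, whose invariant distribution, if there is one, is called the Gibbs reference posterior. \medskip

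The closest earlier result is the main theorem of \citet{Mur18}. It states that this sampler is uniformly ergodic for Matérn kernels of smoothness $\nu>1$, for $n>p+r+2$ and for almost every design set, under two assumptions. The first restricts the trend. The second requires the likelihood to vanish polynomially near perfect correlation, and is checked there for some trends of degree at most one when $\nu<3$. The proofs rest on expansions of the Matérn kernel. They leave out the other usual kernels, nuggets, and structured designs such as lattice Latin hypercubes and grids. \medskip

Our argument needs no expansion of the kernel. Up to constant factors, the correlation matrix is a weighted sum of fixed rank-one matrices, and only the weights depend on the kernel. Moreover, each conditional reference prior is an arc length, which can be bounded by counting oscillations. The first observation is a uniform, anisotropic form of the flat-limit estimates of \citet{DF02} and \citet{BU21}. The second uses a standard device of o-minimal geometry, see for instance \citet{Kur98}. We also borrow the comparison of the likelihood with eigenvalue ratios from \citet{Mur21}, and the strategy of minorizing a full sweep from \citet{Mur19}. \medskip

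In Section \ref{Sec:model} we describe the kernels and recall the conditional reference priors.

In Section \ref{Sec:Gibbs} we state the main results. Theorem \ref{Thm:tensor} contains the tensorized case of the theorem of \citet{Mur18}, and extends it to all kernels in our class, to nuggets and to designs with ties. Theorem \ref{Thm:grid} deals with grids, and Theorem \ref{Thm:geom} with anisotropic geometric kernels.

In Section \ref{Sec:counter} we show by explicit examples that our conditions on the design set and on the tail of the kernel cannot be dropped. The longer proofs are in the appendices.

\section{Correlation kernels and conditional reference priors} \label{Sec:model}

The design set consists of $n$ distinct points $x^{(1)},\dots,x^{(n)}$ of $\R^r$. Let $n_j$ be the number of values taken on it by the $j$-th coordinate. This coordinate is \emph{tie-free} if $n_j=n$, and the design set is \emph{coordinate-distinct} if all coordinates are tie-free. We write $\delta_{ab,j}=(x^{(a)}_j-x^{(b)}_j)^2$, and we replace the correlation lengths $\theta_j$ by $s_j=\theta_j^{-2}$.

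\subsection{Correlation kernels}

Fix an o-minimal expansion of the real field. Appendix \ref{App:tame} recalls this notion and the two consequences of it that we need.

\begin{defn}
A \emph{tame profile} is a definable function of the form $\varphi(u)=\E[e^{-Tu}]$, $u\geqslant0$, where $T$ is a random variable with values in $(0,\infty)$.
\end{defn}

By the theorem of \citet{Sch38}, the mixture representation means that $\varphi(\|x\|^2)$ is a continuous correlation function in every dimension and vanishes at infinity. Definability excludes infinite oscillation.

\begin{prop} \label{Prop:examples}
There is an o-minimal expansion of the real field for which all the following are tame profiles:
\begin{itemize}
\item Matérn: $2(\nu u)^{\nu/2}\mathcal{K}_\nu(2\sqrt{\nu u})/\Gamma(\nu)$, for every $\nu>0$;
\item power exponential: $\exp(-u^{q/2})$, for $0<q\leqslant2$ (squared exponential if $q=2$);
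\item generalized Cauchy: $(1+u^{q/2})^{-a}$, for $0<q\leqslant2$ and $a>0$ (rational quadratic if $q=2$).
\end{itemize}
\end{prop}

The proof is in Appendix \ref{App:tame}. Given tame profiles $\varphi_1,\dots,\varphi_r$ or $\varphi$, the correlation matrix $\Sigma_s$ has entries
\[
\prod_{j=1}^r\varphi_j(s_j\delta_{ab,j})\quad\text{(tensorized kernel)}\qquad\text{or}\qquad
\varphi\Big(\sum_{j=1}^r s_j\delta_{ab,j}\Big)\quad\text{(anisotropic geometric kernel)}.
\]
A tensorized model may include an unknown \emph{nugget} $\eta>0$. In that case $\Sigma_s$ is replaced by $(\Sigma_s+\eta I_n)/(1+\eta)$, and $\eta$ is appended to $s$ as its last coordinate. We denote by $d\in\{r,r+1\}$ the number of coordinates of $s$.

\subsection{Integrated likelihood and conditional priors}

The observation is $y\sim\mathcal{N}(H\beta,\sigma^2\Sigma_s)$, where $H$ is an $n\times p$ matrix of rank $p\geqslant0$. Put $m=n-p$, and let the columns of the $n\times m$ matrix $W$ be an orthonormal basis of the orthogonal complement of the span of $H$. Set $z=W\trans y$ and $S=S_s=W\trans\Sigma_sW$. Throughout the paper,
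\[
m\geqslant2\qquad\text{and}\qquad z\neq0.
\]
Up to constants, the likelihood with $(\beta,\sigma^2)$ integrated out and the reference prior on $s_i$ given the other coordinates $s_{-i}$ are \citep{BDOS01,Mur18}
\begin{align}
L(y|s)&=|S|^{-1/2}\,(z\trans S^{-1}z)^{-m/2},\\
f_i(s)&=\sqrt{\Tr[(S^{-1}\partial_iS)^2]-\tfrac1m\Tr[S^{-1}\partial_iS]^2}
=\min_{c\in\R}\big\|S^{-1/2}(\partial_iS-cS)S^{-1/2}\big\|. \label{Eq:prior}
\end{align}
Here $\|\cdot\|$ is the Frobenius norm. Both $L$ and $f_i$ are unchanged when $S$ is multiplied by a smooth positive function of $s$. In addition, $f_i$ is unchanged when $S$ is replaced by $GSG\trans$ for a fixed invertible matrix $G$.

\begin{rmq}
The condition $m\geqslant2$ cannot be weakened, since every $f_i$ vanishes when $m=1$.
\end{rmq}

\section{The Gibbs reference posterior} \label{Sec:Gibbs}

\subsection{Definition}

The conditional reference posterior densities are
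\[
\pi_i(s_i|s_{-i})=\frac{L(y|s)f_i(s)}{Z_i(s_{-i})},\qquad Z_i(s_{-i})=\int_0^\infty L(y|s)f_i(s)\,ds_i .
\]
They are equivariant under reparametrization of each coordinate, so the choice of $s$ rather than $\theta$ is immaterial.

For a tied coordinate or a nugget, $f_i(\cdot,s_{-i})$ can vanish identically. This happens for instance if the coordinate is constant on the design set. There is then no reference prior, and by convention we let $\pi_i(\cdot|s_{-i})$ be a fixed positive density, say $(1+s_i)^{-2}$. This convention can only come into play in Theorem \ref{Thm:tensor}.

The Markov kernel $P_y$ on $(0,\infty)^d$ picks $i$ uniformly and redraws $s_i$ from $\pi_i(\cdot|s_{-i})$. If it has a unique invariant probability distribution $\pi_G$, then $\pi_G$ is the \emph{Gibbs reference posterior}. We say that $P_y$ is \emph{uniformly ergodic} if all $Z_i$ are finite, $\pi_G$ exists, and there are $C<\infty$ and $\gamma<1$ such that
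\[
\sup_s\|P_y^k(s,\cdot)-\pi_G\|_{TV}\leqslant C\gamma^k\qquad\text{for all }k.
\]
The total variation distance is normalized to be at most $1$.

\subsection{Existence for tensorized kernels}

Let $\kappa(S)$ be the ratio of the largest to the smallest eigenvalue of $S$. We make one assumption on the data.

\begin{hyp} \label{Hyp:data}
There exist $C,\epsilon>0$ such that $L(y|s)\leqslant C\kappa(S_s)^{-\epsilon}$ for all $s\in(0,\infty)^d$.
\end{hyp}

\begin{rmq}
The likelihood is not required to vanish at perfect correlation. It only has to be small where $S_s$ is ill-conditioned.
\end{rmq}

Let $A=\prod_{j=1}^r\{0,\dots,n_j-1\}$. For $\alpha\in A$, let $v_\alpha\in\R^n$ list the values of the monomial $x^\alpha$ on the design set. These vectors span $\R^n$ by tensor product Lagrange interpolation. We call $y$ \emph{generic} if it lies in none of the hyperplanes spanned by the columns of $H$ and $m-1$ of the $v_\alpha$. There are finitely many such hyperplanes, and they do not depend on the kernel.

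\begin{prop} \label{Prop:data}
For tensorized and anisotropic geometric kernels, Assumption \ref{Hyp:data} holds in each of the following cases:
\begin{enumerate}[(a)]
\item $y$ is generic;
\item there is no nugget, the design set is coordinate-distinct, and $L(y|s)=O(\|s\|^{\epsilon})$ as $s\to0$ for some $\epsilon>0$.
\end{enumerate}
\end{prop}

The growth condition in (b) is Assumption 2 of \citet{Mur18}. This proposition and the three theorems below are proved in Appendix \ref{App:proofs}.

\begin{thm} \label{Thm:tensor}
Consider a tensorized kernel with tame profiles, with or without nugget. Suppose that at least one coordinate is tie-free and that $n_j>p$ for every $j$. Then Assumption \ref{Hyp:data} implies that $P_y$ is uniformly ergodic. In particular, $P_y$ is uniformly ergodic for every generic $y$.

Moreover, $Z_i>0$ everywhere for each tie-free coordinate $i$, so the convention is never used for such a coordinate.
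\end{thm}

\begin{rmq}
Every coordinate-distinct design set qualifies, and hence every Latin hypercube, whatever the trend. The profiles may differ between coordinates, and their tails are unrestricted.
\end{rmq}

On a Cartesian grid with $r\geqslant2$, every coordinate has ties. The conclusion survives, and only one hyperplane has to be excluded. Write $\alpha^*=(n_1-1,\dots,n_r-1)$.

\begin{thm} \label{Thm:grid}
Consider a tensorized kernel with tame profiles and no nugget, on a Cartesian grid with $n_j\geqslant2$ levels in coordinate $j$. Suppose that the trend is spanned by $p$ monomials $x^\alpha$ with $\alpha\in A\setminus\{\alpha^*\}$, and that $p<n/n_j$ for every $j$. If the coefficient of $v_{\alpha^*}$ in the expansion of $y$ in the basis $(v_\alpha)_{\alpha\in A}$ is non-null, then $P_y$ is uniformly ergodic.
\end{thm}

\subsection{Existence for anisotropic geometric kernels}

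The two kinds of kernel coincide when $r=1$, so we take $r\geqslant2$. Let $(e_a)$ be the canonical basis. For $a<b$, define $B_{ab}=W\trans(e_ae_b\trans+e_be_a\trans)W$.

\begin{hyp} \label{Hyp:design}
The design set is coordinate-distinct. For every $i$ and every $\delta>0$, the non-null matrices $B_{ab}$ with $\delta_{ab,i}=\delta$ form, together with $I_m$, a linearly independent family.
\end{hyp}

\begin{prop} \label{Prop:design}
For a coordinate-distinct design set, Assumption \ref{Hyp:design} holds in each of the following cases:
\begin{enumerate}[(a)]
\item for every $i$, the numbers $\delta_{ab,i}$, $a<b$, are pairwise distinct;
\item every non-null vector in the span of $H$ has more than $4p$ non-null entries.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The quadratic form of $B_{ab}$ vanishes on the orthogonal complement of the $a$-th row of $W$. Since $m\geqslant2$, the matrix $B_{ab}$ is not a non-null multiple of $I_m$.

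(b) A linear relation reads $W\trans(E-cI_n)W=0$, where $E$ is symmetric and supported on pairs with $\delta_{ab,i}=\delta$. The matrix $E-cI_n$ maps the span of $W$ into that of $H$, so its rank is at most $2p$. The graph of the non-null entries of $E$ is a disjoint union of paths, and a path with $l$ edges gives a tridiagonal block of rank at least $l$.

If $c\neq0$, each isolated vertex also contributes $1$, and the rank is at least $n/2>2p$. Hence $c=0$, and the graph has at most $2p$ edges, involving at most $4p$ vertices. The corresponding rows of $W$ are linearly independent, because the kernel of $W\trans$ is the span of $H$. Thus $E=0$.
\end{proof}

Case (a) covers almost all design sets, with any trend. Case (b) covers all coordinate-distinct design sets in Simple Kriging, and in Ordinary Kriging when $n\geqslant5$.

\begin{thm} \label{Thm:geom}
Consider an anisotropic geometric kernel with $r\geqslant2$ and a tame profile $\varphi$ such that $\varphi(u)=O(u^{-a})$ as $u\to\infty$ for every $a>0$. Under Assumptions \ref{Hyp:data} and \ref{Hyp:design}, we have $0<Z_i<\infty$ and the following statements hold.
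\begin{enumerate}[(i)]
\item The Gibbs reference posterior exists, and there are $C<\infty$ and $\gamma<1$ such that
\[
\|P_y^k(s,\cdot)-\pi_G\|_{TV}\leqslant C(1+s_1+\dots+s_r)\,\gamma^k\qquad\text{for all $s$ and $k$.}
\]
\item If $\varphi(u)=O(e^{-cu})$ for some $c>0$, then $P_y$ is uniformly ergodic.
\item Otherwise, $\sup_s\|P_y^k(s,\cdot)-\pi_G\|_{TV}=1$ for every $k$.
\end{enumerate}
\end{thm}

\begin{rmq}
Matérn profiles, and power exponential profiles with $q<2$, fall under (iii). For anisotropic geometric Matérn kernels with $r\geqslant2$, the existence asserted in \citet{Mur18} is therefore confirmed, but the convergence is not uniform in the starting point as stated there.
\end{rmq}

\section{Models without a Gibbs reference posterior} \label{Sec:counter}

In both examples the conditionals are those of an infinite measure, a situation studied by \citet{HC96}.

\begin{lem} \label{Lem:null}
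Suppose that the $\pi_i$ are the conditional densities of a positive function $h$ with infinite integral. Then $P_y$ has no invariant probability distribution.
\end{lem}

\begin{proof}
The $\sigma$-finite measure $h(s)\,ds$ is invariant, and the chain is irreducible with respect to Lebesgue measure. An irreducible chain with an invariant probability is recurrent, and the invariant measure of a recurrent chain is unique up to a factor \citep[Proposition 10.1.1 and Theorem 10.0.1]{MT09}. An invariant probability would thus be a multiple of $h(s)\,ds$, which is impossible.
\end{proof}

\subsection{Tied coordinates}

\begin{prop} \label{Prop:L}
Consider Ordinary Kriging on the design set $\{(0,0),(1,0),(0,1)\}$, with any tensorized kernel built from tame profiles and no nugget. For every $y$, either a conditional posterior is improper or $P_y$ has no invariant probability distribution.
\end{prop}

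\begin{proof}
A change of basis of the contrasts preserves $f_i$ and multiplies $L$ by a constant. We may therefore use $z_1=y_2-y_1$ and $z_2=y_3-y_1$. With $\epsilon_j=1-\varphi_j(s_j)$, their variances are $2\sigma^2\epsilon_1$ and $2\sigma^2\epsilon_2$, and their covariance is $\sigma^2\epsilon_1\epsilon_2$. In the parameters $t_j=2/\epsilon_j\in(2,\infty)$,
\[
S\propto\begin{pmatrix}t_2&1\\1&t_1\end{pmatrix},\qquad
f_1=\frac{t_2}{\sqrt2\,(t_1t_2-1)},\qquad f_2=\frac{t_1}{\sqrt2\,(t_1t_2-1)}.
\]
The conditional posteriors are then those of
\[
h(t_1,t_2)=(t_1t_2-1)^{-1/2}\,(t_1z_1^2-2z_1z_2+t_2z_2^2)^{-1}.
\]
One of them is improper if $z_1z_2=0$, and both are proper otherwise. Since $h\geqslant c(t_1+t_2)^{-2}$ for some $c>0$, the integral of $h$ is infinite and Lemma \ref{Lem:null} applies.
\end{proof}

For generic $y$, this model satisfies every hypothesis of Theorem \ref{Thm:tensor} except the presence of a tie-free coordinate. Adding the point $(1,1)$ produces a grid to which Theorem \ref{Thm:grid} applies.

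\subsection{Heavy tails}

\begin{prop} \label{Prop:heavy}
Let $r\geqslant2$, and let $\varphi$ be a tame profile such that $u^{r-1}\varphi(u)$ does not tend to $0$ as $u\to\infty$. Consider Simple Kriging on the design set $\{(0,\dots,0),(1,\dots,1)\}$ with the anisotropic geometric kernel. For every $y\neq0$, the conditional posteriors are proper and $P_y$ has no invariant probability distribution.
\end{prop}

\begin{proof}
Put $u=s_1+\dots+s_r$. The eigenvalues of $\Sigma_s$ are $1\pm\varphi(u)$, so for every $i$
\[
L(y|s)f_i(s)=F(u):=\frac{\sqrt2\,|\varphi'(u)|}{\sqrt{1-\varphi(u)^2}\;\big(y_1^2+y_2^2-2\varphi(u)y_1y_2\big)}.
\]
Away from $u=0$, the function $F$ is comparable to $|\varphi'|$. The conditionals are thus proper, and they are those of $h(s)=F(s_1+\dots+s_r)$. If $h$ were integrable, so would be $u^{r-1}|\varphi'(u)|$ at infinity. We would then have $u^{r-1}\varphi(u)\leqslant\int_u^\infty v^{r-1}|\varphi'(v)|\,dv\to0$, contrary to the hypothesis. Lemma \ref{Lem:null} concludes the proof.
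\end{proof}

This model satisfies Assumption \ref{Hyp:design}, and Assumption \ref{Hyp:data} for generic $y$. The decay condition of Theorem \ref{Thm:geom} is therefore necessary and sufficient for existence to hold under these assumptions in all dimensions. For example, the rational quadratic profile $(1+u)^{-a}$ fails in geometric form as soon as $r\geqslant a+1$, while its tensorized form is covered by Theorem \ref{Thm:tensor} for all $r$ and $a$.

\section{Conclusion}

With a tensorized kernel from any of the Matérn, power exponential or generalized Cauchy families, the Gibbs reference posterior exists for generic data on every coordinate-distinct design set on which the conditional priors are non-null, that is, as soon as $n\geqslant p+2$. The sampler then converges uniformly. With an anisotropic geometric kernel, existence and uniformity are governed by the tail of the profile. \medskip

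Some questions remain open. Our constants are not explicit. We have not characterized the design sets with ties for which the posterior exists, and Proposition \ref{Prop:L} shows that some of them must be excluded. We also do not know whether the independence condition in Assumption \ref{Hyp:design} can be removed, or which polynomial tails are admissible for a given design set.

\appendix

\section{Tame profiles} \label{App:tame}

An o-minimal expansion of the real field is a collection of subsets of the spaces $\R^k$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, Cartesian products and projections. Its subsets of $\R$ are finite unions of points and intervals. A function is definable if its graph is. Arithmetic operations, composition and differentiation preserve definability. We use the following facts \citep[Chapter 3]{vdD98}.
\begin{enumerate}[(O1)]
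\item A definable real function on $(0,\infty)$ has a limit in $[-\infty,\infty]$ at infinity.
\item If $h(t,\lambda)$ is definable, with $t\in(0,\infty)$ and $\lambda\in\R^k$, then each of the sets $\{t:h(t,\lambda)>0\}$ and $\{t:h(t,\lambda)<0\}$ is a union of a number of points and intervals that is bounded independently of $\lambda$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{Prop:examples}]
\citet{Spe99} constructs an o-minimal expansion with the following property: if $F$ is definable and $C^1$ on $U\times\R$, with $U$ an open interval, then every solution of $h'=F(u,h)$ on $U$ is definable. In particular $\exp$ and $\log$ are definable, and so are the last two families. The Matérn profile solves $u\varphi''+(1-\nu)\varphi'-\nu\varphi=0$. Hence $\psi=-\varphi'/\varphi$ solves $\psi'=\psi^2-((1-\nu)\psi+\nu)/u$ on $(0,\infty)$ and is definable. So is $\varphi$, which solves $\varphi'=-\psi\varphi$.

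Let $X_a$ be a Gamma variable with shape $a$ and rate $1$. The Matérn profile equals $\E[e^{-\nu u/X_\nu}]$. The function $\exp(-u^{q/2})$ is the Laplace transform of a positive stable law, degenerate if $q=2$. Finally, $(1+u^{q/2})^{-a}=\E[\exp(-X_au^{q/2})]$ is a mixture of such transforms.
\end{proof}

Every tame profile is continuous on $[0,\infty]$ and analytic on $(0,\infty)$, with $\varphi(0)=1$ and $\varphi(\infty)=0$. Moreover $\varphi'<0$ and $|\varphi'|$ is decreasing. By H\"older's inequality $\log\varphi$ is convex, so $\psi=-\varphi'/\varphi$ is nonincreasing.

\begin{lem} \label{Lem:dilates}
The functions $t\mapsto\varphi(\delta t)$, $\delta>0$, are linearly independent over $\mathbb{C}$.
\end{lem}

\begin{proof}
Suppose that a finite sum $\sum_\delta c_\delta\varphi(\delta t)$ vanishes identically. By uniqueness of Laplace transforms, the same combination of the laws of the variables $\delta T$ is null. Hence $\E[T^{\mathrm{i}\omega}]\sum_\delta c_\delta\delta^{\mathrm{i}\omega}=0$ for all real $\omega$. The first factor is non-null near $\omega=0$, so every $c_\delta$ is null.
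\end{proof}

The next lemma is a form of the von Mises condition of extreme value theory.

\begin{lem} \label{Lem:tail}
Suppose that $\varphi(u)=O(u^{-a})$ for every $a$. Then, as $u\to\infty$:
\begin{enumerate}[(a)]
\item $\varphi(\lambda u)=o(\varphi(u))$ for every $\lambda>1$, and $\int_u^\infty\varphi=o(u\varphi(u))$;
\item $\varphi(u+t/\psi(u))/\varphi(u)\to e^{-t}$ uniformly in $t\geqslant0$.
\end{enumerate}
\end{lem}

\begin{proof}
By (O1), $u\psi(u)$ has a limit. A finite limit would give a polynomial lower bound on $\varphi$, so the limit is infinite. For every $a$, we therefore have $\varphi(v)\leqslant\varphi(u)(v/u)^{-a}$ when $v\geqslant u$ and $u$ is large. This gives (a).

By (O1) again, $(1/\psi)'$ has a limit, which is $0$ because $1/\psi(u)=o(u)$. Hence $\psi(u+t/\psi(u))/\psi(u)\to1$ uniformly for $t$ in compact subsets of $[0,\infty)$. Integrating in $t$ gives (b) on compact sets, and monotonicity in $t$ makes the convergence uniform.
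\end{proof}

\section{Proofs of Section \ref{Sec:Gibbs}} \label{App:proofs}

Positive constants $c$ and $C$ may depend on the model and on $y$, but never on $s$. We write $\preceq$ for the order on symmetric matrices. The notation $M\asymp M'$ means $cM'\preceq M\preceq CM'$, for matrices or scalars. The entrywise product is denoted by $\circ$. By Schur's product theorem, it preserves the order on positive semidefinite matrices. In particular,
\begin{equation} \label{Eq:Schur}
M\succeq\lambda I\text{ and $R$ a correlation matrix}\quad\Longrightarrow\quad M\circ R\succeq\lambda I .
\end{equation}

We also use the following comparison. Let $N=S/\Tr S$. Then
\begin{equation} \label{Eq:speed}
(1+\sqrt m)^{-1}\|\partial_iN\|\leqslant f_i\leqslant m\,\kappa(S)\,\|\partial_iN\|.
\end{equation}
Indeed, (\ref{Eq:prior}) may be computed with $N$ in place of $S$, and $I/(m\kappa(S))\preceq N\preceq I$. Taking $c=0$ in (\ref{Eq:prior}) gives the upper bound. For the lower bound, $X=\partial_iN-cN$ has trace $-c$, so $|c|\leqslant\sqrt m\|X\|$. Since $\|N\|\leqslant1$, we get $\|\partial_iN\|\leqslant(1+\sqrt m)\|X\|$. Finally, $\|X\|\leqslant\|N^{-1/2}XN^{-1/2}\|$.

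\subsection{High correlation: a uniform bound on the normalizing constants}

This subsection applies to both kinds of kernel and to every design set. Let $\Gamma(t)$ be the squared exponential correlation matrix, with entries $\exp(-\sum_jt_j\delta_{ab,j})$. In the absence of a nugget,
\begin{equation} \label{Eq:mixture}
\Sigma_s=\E[\Gamma(T_1s_1,\dots,T_rs_r)].
\end{equation}
The $T_j$ are independent for a tensorized kernel and all equal for an anisotropic geometric kernel.

\begin{lem} \label{Lem:monomial}
In the absence of a nugget,
\[
\Sigma_s\asymp\sum_{\alpha\in A}w_\alpha(s)\,v_\alpha v_\alpha\trans,\qquad\text{where}\quad w_\alpha(s)=\E\prod_{j=1}^r\min(T_js_j,1)^{\alpha_j}.
\]
With a nugget, the same holds with the weights $(w_\alpha+\eta)/(1+\eta)$.
\end{lem}

\begin{proof}
Start with distinct real numbers $\xi_1,\dots,\xi_q$ and the matrix $G(t)=(e^{-t(\xi_a-\xi_b)^2})$. If $X$ is standard normal and $g\in\R^q$, then
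\[
g\trans G(t)g=\E\Big|\sum_ag_ae^{\mathrm{i}\sqrt{2t}X\xi_a}\Big|^2 .
\]
So $G(t)$ is positive definite for $t>0$. It tends to $I_q$ as $t\to\infty$.

Let $g^0,\dots,g^{q-1}$ be the basis of $\R^q$ defined by $\sum_ag^l_a\xi_a^k=\one_{k=l}$ for $0\leqslant k<q$. By Taylor's formula, $\sum_ag^l_ae^{\mathrm{i}\omega\xi_a}=(\mathrm{i}\omega)^l/l!+O(|\omega|^q)$ on $\R$. Consider the matrix with entries
\[
\min(t,1)^{-(k+l)/2}\,(g^k)\trans G(t)g^l,\qquad 0\leqslant k,l<q.
\]
As $t\to0$, it converges to the Gram matrix of the linearly independent random variables $(\mathrm{i}\sqrt2X)^l/l!$. It thus extends to a continuous positive definite function of $t\in[0,\infty]$, and is $\asymp I_q$. Equivalently,
\[
g\trans G(t)g\asymp\sum_{l=0}^{q-1}\min(t,1)^l\Big(\sum_ag_a\xi_a^l\Big)^2 .
\]

Apply this to the $n_j$ values of coordinate $j$, repeating rows and columns in case of ties. The entrywise product over $j$ gives $\Gamma(t)\asymp\sum_\alpha\prod_j\min(t_j,1)^{\alpha_j}v_\alpha v_\alpha\trans$. Now take expectations in (\ref{Eq:mixture}). The nugget case follows from $\sum_\alpha v_\alpha v_\alpha\trans\asymp I_n$.
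\end{proof}

Let $\mathcal{B}$ be the finite set of invertible $m\times m$ matrices whose columns are taken among the vectors $\tilde v_\alpha=W\trans v_\alpha$. For $B\in\mathcal{B}$ and integers $k_1\geqslant\dots\geqslant k_m=0$, put $G_{B,k}=B\Diag(2^{k_1/2},\dots,2^{k_m/2})$.

\begin{lem} \label{Lem:greedy}
For every $s$ there are $B$, $k$ and $\lambda>0$ such that $S_s\asymp\lambda\,G_{B,k}G_{B,k}\trans$, with constants independent of $s$.
\end{lem}

\begin{proof}
Scan the $\tilde v_\alpha$ by decreasing weight, and keep a vector whenever it is not in the span of those already kept. This produces a basis $b_1,\dots,b_m$ with weights $w_1\geqslant\dots\geqslant w_m>0$. Each discarded vector is a combination of kept vectors whose weights are at least its own. The coefficients are bounded, because only finitely many configurations can occur. Lemma \ref{Lem:monomial} and the Cauchy--Schwarz inequality give $S_s\asymp\sum_lw_lb_lb_l\trans$. Take $\lambda=w_m$ and $k_l=\lfloor\log_2(w_l/w_m)\rfloor$.
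\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:data}]
(a) With $B$ and $k$ as in Lemma \ref{Lem:greedy}, we have $\kappa(S_s)\asymp2^{k_1}$ and
\[
L(y|s)\asymp2^{-(k_1+\dots+k_m)/2}\Big(\sum_l2^{-k_l}(B^{-1}z)_l^2\Big)^{-m/2}\leqslant2^{-k_1/2}\,|(B^{-1}z)_m|^{-m}.
\]
For generic $y$, the number $(B^{-1}z)_m$ is non-null for each of the finitely many $B$. So Assumption \ref{Hyp:data} holds with exponent $1/2$.

(b) Let $s_j$ be the largest coordinate of $s$, and put $\tau=\min(s_j,1)$. The vectors of values of $1,x_j,\dots,x_j^{n-1}$ form a basis of $\R^n$, and their weights are at least $\tau^{n-1}\E[\min(T_j,1)^{n-1}]$. Hence $c\tau^{n-1}I\preceq S_s\preceq nI$ and $\kappa(S_s)\leqslant C\tau^{1-n}$. In particular $L$ is bounded when $\tau$ is bounded away from $0$. Together with the hypothesis, this gives $L\leqslant C\tau^\epsilon\leqslant C\kappa(S_s)^{-\epsilon/(n-1)}$ for all $s$.
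\end{proof}

The following bound is the key to all three theorems.

\begin{prop} \label{Prop:Z}
Under Assumption \ref{Hyp:data}, $\sup_{i,s_{-i}}Z_i(s_{-i})<\infty$.
\end{prop}

\begin{proof}
Fix $i$ and $s_{-i}$, and regard $S$ as a function of $t=s_i$. For an invertible matrix $G$, let $N_G(t)$ be the matrix $G^{-1}S(t)(G^{-1})\trans$ divided by its trace. Its entries lie in $[-1,1]$, and their derivatives in $t$ are definable functions of $(t,s_{-i},G)$. By (O2), each entry has a bounded number of intervals of monotonicity. Therefore
\[
\int_0^\infty\|N_G'(t)\|\,dt\leqslant C\qquad\text{uniformly in $G$ and $s_{-i}$.}
\]

By Lemma \ref{Lem:greedy}, there is a constant $C_0$ such that the sets $E_{B,k}=\{t:\kappa(N_{G_{B,k}}(t))\leqslant C_0\}$ cover $(0,\infty)$. The invariance of $f_i$ under congruence and (\ref{Eq:speed}) give $f_i\leqslant mC_0\|N_{G_{B,k}}'\|$ on $E_{B,k}$. So $\int_{E_{B,k}}f_i\,dt\leqslant C$.

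On $E_{B,k}$ we also have $\kappa(S)\geqslant c\,2^{k_1}$, and hence $L\leqslant C2^{-\epsilon k_1}$. There are at most $(l+1)^m$ sequences $k$ with $k_1=l$. Consequently
\[
Z_i(s_{-i})\leqslant C\sum_{B\in\mathcal{B}}\sum_{l\geqslant0}(l+1)^m\,2^{-\epsilon l},
\]
which is finite and independent of $s_{-i}$.
\end{proof}

\subsection{Minorization}

Let $J=[1,2]$. We call a family of densities on $(0,\infty)$ \emph{firm} if every sequence in it has a subsequence whose pointwise limit inferior is positive almost everywhere on $J$.

\begin{lem} \label{Lem:sweep}
Let $D=(0,\infty)^d$, or $D=(0,M]^d$ with $M\geqslant2$. Suppose that for every $i$ the densities $\pi_i(\cdot|s_{-i})$, with $s\in D$ and $s_1,\dots,s_{i-1}\in J$, form a firm family. Then there is a non-null measure $\mu$ such that $P_y^{2d}(s,\cdot)\geqslant\mu$ for all $s\in D$.
\end{lem}

\begin{proof}
There is $c>0$ such that each of these densities is at least $c$ on $J$, outside a set of measure at most $1/(4d)$. Otherwise, one of the families would contain a sequence whose $k$-th term is smaller than $1/k$ on a subset of $J$ of measure greater than $1/(4d)$. Along every subsequence, the limit superior of these subsets would have positive measure, contradicting firmness.

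Updating the coordinates in the order $1,\dots,d$ shows that $P_y^d(s,dt)\geqslant d^{-d}\,h(s,t)\,dt$, where
\[
h(s,t)=\prod_{i=1}^d\pi_i(t_i\,|\,t_1,\dots,t_{i-1},s_{i+1},\dots,s_d).
\]
By Fubini's theorem, for each $s\in D$ the set $\{t\in J^d:h(s,t)<c^d\}$ has measure at most $1/4$. As $J^d\subset D$, the set $\{(t,t')\in J^d\times J^d:h(t,t')<c^d\}$ also has measure at most $1/4$.

Let $E$ be the set of $t'\in J^d$ for which $\{t\in J^d:h(t,t')<c^d\}$ has measure at most $1/2$. By Markov's inequality, $E$ has measure at least $1/2$. For $s\in D$ and $t'\in E$, we have $\int h(s,t)h(t,t')\,dt\geqslant c^{2d}/4$. We may thus take for $\mu$ a multiple of Lebesgue measure on $E$.
\end{proof}

We use Harris' theorem in the form given by \citet[Theorem 1.2]{HM11}. Let $Q$ be a Markov kernel, and let $V\geqslant0$ be a function with $QV\leqslant\gamma_0V+K$ and $\gamma_0<1$. Suppose that $Q(s,\cdot)$ dominates a fixed non-null measure for all $s$ in $\{V\leqslant K'\}$, where $K'>2K/(1-\gamma_0)$. Then $Q$ has a unique invariant probability $\pi$, and $\|Q^k(s,\cdot)-\pi\|_{TV}\leqslant C(1+V(s))\gamma^k$ for some $\gamma<1$. The case $V=0$ is Doeblin's theorem.

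If $Q$ is a power of $P_y$, the same conclusions hold for $P_y$. Indeed, $\pi P_y$ is $Q$-invariant and hence equal to $\pi$, and $P_y$ does not increase total variation distances.

\subsection{Tensorized kernels}

Write $\Sigma_s=C_1(s_1)\circ\dots\circ C_d(s_d)$. Here $C_j(t)=(\varphi_j(t\delta_{ab,j}))_{a,b}$ for $j\leqslant r$, and $C_{r+1}(t)=(\one\one\trans+tI)/(1+t)$ for the nugget, for which we set $n_{r+1}=n$.

Each $C_j$ is a correlation matrix with monotone entries. It is analytic on $(0,\infty)$ and continuous on $[0,\infty]$, with $C_j(0)=\one\one\trans$. For $t\in(0,\infty]$, the matrix $C_j(t)$ has a positive definite principal submatrix of order $n_j$. If coordinate $j$ is tie-free, then $C_j(\infty)=I$.

For a given $i$ and a correlation matrix $R$, put $S^R(t)=W\trans(C_i(t)\circ R)W$. Let $L^R$ and $f^R$ be the corresponding likelihood and prior. The density $\pi_i(\cdot|s_{-i})$ is obtained when $R$ is the product of the other factors.

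\begin{lem} \label{Lem:nonzero}
If coordinate $i\leqslant r$ is tie-free and $R$ has no null entry, then $f^R$ is not identically null.
\end{lem}

\begin{proof}
By (\ref{Eq:Schur}), $S^R(t)$ is positive definite for $t>0$, and $S^R(\infty)=I$. If $f^R\equiv0$, then (\ref{Eq:speed}) shows that $S^R(t)$ is a multiple of $I$ for every $t$.

Since $m\geqslant2$, we may define the non-null complex vector $\zeta=W(e_1+\mathrm{i}e_2)$. It satisfies $\sum_a\zeta_a^2=0$, so it has at least two non-null entries. It also satisfies $\zeta\trans(C_i(t)\circ R)\zeta=0$, where the transpose involves no conjugation. Therefore
\[
\sum_{a<b}\zeta_a\zeta_bR_{ab}\,\varphi_i(t\delta_{ab,i})=0\qquad\text{for all }t>0.
\]
Among the pairs in the support of $\zeta$, exactly one maximizes $\delta_{ab,i}$, namely the pair with extreme $i$-th coordinates. Its coefficient is non-null, which contradicts Lemma \ref{Lem:dilates}.
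\end{proof}

The next lemma handles low correlation. There the normalizing constant can be arbitrarily small.

\begin{lem} \label{Lem:finite}
Fix $i$ and $\lambda>0$. The densities $\pi_i(\cdot|s_{-i})$ for which $S^R(t)\succeq\lambda I$ for all $t>0$ form a firm family.
\end{lem}

\begin{proof}
The density given by the convention is fixed and positive, so we may discard it. For the others, write $S=S^R$. Since $\lambda I\preceq S\preceq nI$, we have $L\asymp1$. By (\ref{Eq:speed}), $f_i\asymp\|U\|$, where $U=S'\Tr S-S\Tr S'$ is not identically null. Thus
\[
\pi_i(t|s_{-i})\asymp\|U(t)\|\Big/\int_0^\infty\|U\| .
\]
The entries of $U$ belong to the span of the products of an entry of $C_i$ with an entry of $C_i'$. This is a finite-dimensional space of integrable analytic functions, and it does not depend on $R$. Every sequence of normalized functions $U/\int\|U\|$ therefore has a subsequence converging pointwise to a non-null analytic function. The limit has finitely many zeros in $J$.
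\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:tensor}]
The $Z_i$ are finite by Proposition \ref{Prop:Z}. The last assertion of the theorem follows from Lemma \ref{Lem:nonzero}, because all factors have positive entries at finite $s$. By Doeblin's theorem, it remains to check the hypothesis of Lemma \ref{Lem:sweep} with $D=(0,\infty)^d$. Number the coordinates so that the first is tie-free.

Let $i\geqslant2$ and $s_1\in J$. By (\ref{Eq:Schur}), $S_s\succeq\lambda I$, where $\lambda>0$ is the minimum over $J$ of the smallest eigenvalue of $C_1$. So Lemma \ref{Lem:finite} applies.

Now let $i=1$, and take any sequence of values of $s_{-1}$. After passing to a subsequence, it converges in $[0,\infty]^{d-1}$. The products $R_k$ of the other factors then converge to a correlation matrix $R$. The matrices $S^{R_k}(t)$ converge to $S^R(t)$ uniformly in $t$, and $S^R(t)$ is positive definite for $t\in(0,\infty]$. There are two cases.

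\emph{Case 1: $f^R$ is not identically null.} Its square is analytic, so $L^Rf^R>0$ almost everywhere. The functions $L^{R_k}f^{R_k}$ converge pointwise to $L^Rf^R$, and their integrals are bounded by Proposition \ref{Prop:Z}. The normalized densities thus have a positive limit inferior almost everywhere.

\emph{Case 2: $f^R\equiv0$.} Then $S^R(t)=\lambda(t)I$, where $\lambda$ is continuous on $[0,\infty]$ and positive on $(0,\infty]$. By Lemma \ref{Lem:nonzero}, $R\neq\one\one\trans$, so some coordinate $j\geqslant2$ has a non-null limit. By (\ref{Eq:Schur}), $R$ has a positive definite principal submatrix of order $n_j>p$. If $S^R(0)=W\trans RW$ were null, we would have $RW=0$, and $R$ would have rank at most $p$. Hence $\lambda(0)>0$. It follows that $S^{R_k}(t)\succeq\frac12(\min\lambda)I$ for all $t$ and all large $k$, and Lemma \ref{Lem:finite} provides the required subsequence.
\end{proof}

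\begin{proof}[Proof of Theorem \ref{Thm:grid}]
Let $A'\subset A$ be the set of exponents that are not in the trend. The vectors $\tilde v_\alpha$ with $\alpha\in A'$ form a basis of $\R^m$, and the others are null. By hypothesis, $z$ has a non-null coefficient on $\tilde v_{\alpha^*}$. Since $w_{\alpha^*}$ is the smallest weight, Lemma \ref{Lem:monomial} gives $z\trans S^{-1}z\asymp1/w_{\alpha^*}$ and
\[
L(y|s)\asymp\prod_{\alpha\in A'}(w_{\alpha^*}/w_\alpha)^{1/2}\leqslant C\kappa(S_s)^{-1/2}.
\]
Thus Assumption \ref{Hyp:data} holds. By independence of the $T_j$, each $w_\alpha$ is a product of functions of one coordinate. So $L(y|s)\asymp\prod_jh_j(s_j)$ for some positive functions $h_j$.

On the grid, $\Sigma_s$ is the Kronecker product of positive definite matrices $K_j(s_j)$ of order $n_j$. Let $g_i(s_i)$ be the difference between the extreme eigenvalues of $K_i^{-1}K_i'$. It is positive, because $K_i'$ is non-null with null diagonal and so is not a multiple of $K_i$.

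The quotient $\xi\trans\partial_i\Sigma_s\,\xi/\xi\trans\Sigma_s\,\xi$ attains each of these extreme eigenvalues on a subspace of dimension at least $n/n_i>p$. Such a subspace meets the span of $W$ nontrivially. Hence $S^{-1}\partial_iS$ has the same extreme eigenvalues as $K_i^{-1}K_i'$. As $f_i^2$ is the sum of the squared deviations of its eigenvalues from their mean, $f_i\asymp g_i(s_i)$.

By Proposition \ref{Prop:Z}, $h_ig_i$ is integrable, and $\pi_i(\cdot|s_{-i})\asymp h_ig_i/\int h_ig_i$ uniformly in $s_{-i}$. These families are firm. Lemma \ref{Lem:sweep} and Doeblin's theorem conclude the proof.
\end{proof}

\subsection{Anisotropic geometric kernels}

The hypotheses of Theorem \ref{Thm:geom} are in force. Let $\mathcal{P}$ be the set of pairs $a<b$ with $B_{ab}\neq0$. It is nonempty because $W$ has at least two non-null rows. Fix $i$, and write $t=s_i$ and
\[
\delta_{ab}=\delta_{ab,i},\qquad\rho_{ab}=\sum_{j\neq i}s_j\delta_{ab,j},\qquad\delta_0=\min_{\mathcal{P}}\delta_{ab},\qquad\rho=\min_{\mathcal{P}}\rho_{ab}.
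\]
Since the design set is coordinate-distinct, $\delta_0>0$ and $\rho\asymp\sum_{j\neq i}s_j$. Let $B^0_{ab}$ be the traceless part of $B_{ab}$. Then
\[
S(t)=I+\sum_{\mathcal{P}}\varphi(\rho_{ab}+t\delta_{ab})B_{ab},\qquad
N(t)-\frac Im=\frac{g(t)}{\Tr S(t)},\qquad\text{where }\ g(t)=\sum_{\mathcal{P}}\varphi(\rho_{ab}+t\delta_{ab})B^0_{ab}.
\]
By Assumption \ref{Hyp:design}, the matrices $B^0_{ab}$, $(a,b)\in\mathcal{P}$, that share a value of $\delta_{ab}$ are linearly independent. When $\rho+\delta_0t$ is large enough, $I/2\preceq S(t)\preceq2I$, and therefore
\begin{equation} \label{Eq:low}
L\asymp1,\qquad f_i\leqslant C\,|\varphi'(\rho+\delta_0t)|.
\end{equation}

\begin{lem} \label{Lem:bounded}
Let $M<\infty$. For $s_{-i}\in(0,M]^{r-1}$, we have $Z_i>0$, and the densities $\pi_i(\cdot|s_{-i})$ form a firm family with bounded means.
\end{lem}

\begin{proof}
By (\ref{Eq:mixture}) and (\ref{Eq:Schur}), $S$ is positive definite for $t>0$ and $s_{-i}$ in the closed cube $[0,M]^{r-1}$. The function $Lf_i$ is continuous on this set.

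Fix $s_{-i}$ in the closed cube and let $t\to\infty$. By linear independence, the terms of $g$ with $\delta_{ab}=\delta_0$ have a sum of norm at least $c\,\varphi(\max\rho_{ab}+t\delta_0)$. By Lemma \ref{Lem:tail}(a), the other terms are negligible in comparison. Hence $g\not\equiv0$. As $N(\infty)=I/m$, it follows from (\ref{Eq:speed}) that $f_i\not\equiv0$. By analyticity, $Lf_i>0$ for almost every $t$.

Compactness of the cube and Proposition \ref{Prop:Z} now give firmness. By Fatou's lemma, $Z_i$ is lower semicontinuous on the cube, and so it is bounded below by a positive constant. Finally, (\ref{Eq:low}) gives $\pi_i(t|s_{-i})\leqslant C|\varphi'(\delta_0t)|$ for $t$ beyond a fixed threshold. The means are bounded because $\int_0^\infty t|\varphi'(t)|\,dt=\int_0^\infty\varphi<\infty$.
\end{proof}

\begin{lem} \label{Lem:large}
For $\rho$ large enough and all $t>0$, $\ \pi_i(t|s_{-i})\leqslant C\,|\varphi'(\rho+\delta_0t)|/\varphi(\rho)$.
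\end{lem}

\begin{proof}
By (\ref{Eq:low}), it suffices to prove that $Z_i\geqslant c\,\varphi(\rho)$. By (\ref{Eq:speed}) and $N(\infty)=I/m$,
\[
Z_i\geqslant c\int_0^\infty\|N'\|\geqslant c\,\sup_t\|N(t)-I/m\|\asymp\sup_t\|g(t)\|.
\]
Suppose that $\sup_t\|g(t)\|/\varphi(\rho)\to0$ along a sequence with $\rho\to\infty$. After passing to a subsequence, $(\rho_{ab}-\rho)\psi(\rho)\to\tau_{ab}\in[0,\infty]$ for each pair in $\mathcal{P}$, and some $\tau_{ab}$ is $0$. By Lemma \ref{Lem:tail}(b), for every $t>0$,
\[
0=\lim\frac{g(t/\psi(\rho))}{\varphi(\rho)}=\sum_{\mathcal{P}}e^{-\tau_{ab}}\,e^{-t\delta_{ab}}B^0_{ab}.
\]
Exponentials with distinct rates are linearly independent, and so are the $B^0_{ab}$ with a common rate. Hence every $e^{-\tau_{ab}}$ is null, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:geom}]
Proposition \ref{Prop:Z} and Lemma \ref{Lem:bounded} give $0<Z_i<\infty$. Let $\bar s_i$ be the mean of $\pi_i(\cdot|s_{-i})$. It is bounded when $\rho$ is bounded, by Lemma \ref{Lem:bounded}. For large $\rho$, Lemma \ref{Lem:large} gives
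\begin{equation} \label{Eq:mean}
\bar s_i\leqslant\frac{C}{\varphi(\rho)}\int_\rho^\infty\varphi .
\end{equation}

(i) Put $V(s)=s_1+\dots+s_r$. The right-hand side of (\ref{Eq:mean}) is $o(\rho)$ by Lemma \ref{Lem:tail}(a), so $\bar s_i\leqslant V(s)/(2r)+C$. Therefore
\[
P_yV=\Big(1-\frac1r\Big)V+\frac1r\sum_i\bar s_i\leqslant\Big(1-\frac1{2r}\Big)V+C.
\]
By iteration, $P_y^{2r}$ satisfies an inequality of the same kind. By Lemmas \ref{Lem:bounded} and \ref{Lem:sweep}, it is minorized on every sublevel set of $V$. Harris' theorem gives (i).

(ii) The function $\psi$ is nonincreasing and has the same limit as $-u^{-1}\log\varphi(u)$. Hence $\psi\geqslant c$, and $\int_\rho^\infty\varphi\leqslant\varphi(\rho)/c$. So all the $\bar s_i$ are bounded by a constant $K$.

With probability $r^{-r}$, the first $r$ steps update the coordinates in order. Given this event, the expectation of $V$ after these steps is at most $rK$. Thus $P_y^r(s,\{V\leqslant2rK\})\geqslant r^{-r}/2$ for every $s$. It follows that $P_y^{3r}$ is minorized on the whole space, and Doeblin's theorem applies.

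(iii) In this case $\psi$ tends to $0$. Lemma \ref{Lem:large} gives $\pi_i(t|s_{-i})\leqslant C\psi(\rho)$ for all $t$ when $\rho$ is large. Let $F_M=\{s:\min_js_j\leqslant M\}$. Since $r\geqslant2$, $\rho$ tends to infinity with $\min_js_j$, whatever the index $i$. So for every $M$, $P_y(s,F_M)\to0$ as $\min_js_j\to\infty$. The inequality
\[
P_y^{k+1}(s,F_M)\leqslant P_y(s,F_{M'})+\sup_{s'\notin F_{M'}}P_y^k(s',F_M),
\]
valid for every $M'$, extends this to $P_y^k$ by induction on $k$. Therefore $\sup_s\|P_y^k(s,\cdot)-\pi_G\|_{TV}\geqslant\pi_G(F_M)$, and the right-hand side tends to $1$ as $M\to\infty$.
\end{proof}

\end{document}
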